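# Beyond Random Truncation: The Optimal Variance of Unbiased Chebyshev Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic methods for spectral optimization need cheap unbiased estimates of $\operatorname{tr}f(A)$ and its derivatives. Han, Avron and Shin obtain them by truncating a Chebyshev series at a random degree, whose law they tune to a Chebyshev-weighted variance. We determine how far such a variance can be lowered when every adaptive matrix-vector algorithm is allowed. For each analytic $f$, the optimum is, up to absolute constants, the square of a norm of $f$ defined by harmonic majorants in the disc. The upper bound uses a new estimator, which feeds a fresh probe into each step of one damped Chebyshev recurrence. We also find the optimum over Krylov algorithms, a class containing random truncation, multilevel Monte Carlo and Lanczos quadrature. The two optima agree up to constants for the log-determinant and the nuclear norm. In general they differ: over polynomials of degree $D$, their largest ratio is $\Theta(\log D)$.

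## 1 Introduction

Many learning problems minimize an objective containing a *spectral-sum* $\operatorname{tr}f(A(\theta))$, where $A(\theta)$ is a large symmetric matrix. Gaussian process regression has $f(x)=\log x$, and nuclear norm regularization has $f(x)=\sqrt x$. Since
$$\frac{\partial}{\partial\theta_i}\operatorname{tr}f(A)=\operatorname{tr}\Big(\frac{\partial A}{\partial\theta_i}f'(A)\Big),$$
values and gradients both have the form $\operatorname{tr}(Bf(A))$. Stochastic gradient methods ask for unbiased estimates of these quantities, with small variance and few matrix-vector products.

Han, Avron and Shin [1] apply Hutchinson's estimator [2] to a randomly truncated Chebyshev series. For a given mean degree, they find the degree distribution minimizing a bound on the Chebyshev-weighted variance. Hallman and Troester [3] optimize a multilevel allocation of probes to degrees, and Luo and Schäfer [4] optimize the truncation of Krylov solvers. Each of these results is optimal within one family of estimators.

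For unrestricted algorithms, Chewi et al. [5] and Dereziński, Epperly and Meyer [6] show that the approximation degree of $f$ bounds the number of products from below. These bounds do not give the variance attainable with a larger budget. Their reduction replaces $n$ adaptive products by order $n^2$ Krylov products, which leaves room for better algorithms.

**Contribution.** We determine the optimal Chebyshev-weighted variance for every analytic $f$, up to absolute constants. We do this both for all adaptive algorithms (Theorem 2) and for Krylov algorithms (Theorem 3).

For the two applications in [1], a good allocation of degrees cannot be improved by more than a constant factor (Corollary 7). For other functions, every choice of degrees loses an unbounded factor. We construct polynomials of degree $D$ for which our estimator beats every Krylov algorithm by a factor of order $\log D$, even in the worst case over matrices. For the weighted variance, this is the largest possible gap (Theorem 8).

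The lower bound rests on a dimension-free inequality for the trace of a matrix polynomial. We prove it on the Riemann surface of the polynomial's eigenvalues.

## 2 Preliminaries

Let $\mathcal S_d$ be the real symmetric $d\times d$ matrices with spectrum in $[-1,1]$. Other intervals reduce to this one by an affine map. We write $\mathbb D$ for the unit disc, $m$ for normalized arc length on its boundary, and $d\omega=dx/(\pi\sqrt{1-x^2})$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

### 2.1 Chebyshev expansion

A real analytic function on $[-1,1]$ has an expansion $f=\sum_{j\ge0}b_jT_j$, with $|b_j|=O(\rho^{-j})$ for some $\rho>1$. For $i,j\ge1$ we have $\int T_iT_j\,d\omega=\frac12\mathbf 1_{i=j}$. Hence, for $\zeta\in\mathbb D$,
$$K(x,\zeta):=\sum_{j\ge1}T_j(x)\zeta^{j-1}=\frac{x-\zeta}{1-2x\zeta+\zeta^2},\qquad\int|K(x,\zeta)|^2d\omega(x)=\frac1{2(1-|\zeta|^2)}.\tag{1}$$
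Averaging over the $L$ Chebyshev nodes, the zeros of $T_L$, integrates polynomials of degree below $2L$ exactly against $\omega$.

### 2.2 Spectral-sums and their estimators

For a Rademacher vector $v$ and a real square matrix $Q$,
$$\mathbf E\,v^\top Qv=\operatorname{tr}Q,\qquad\operatorname{Var}(v^\top Qv)\le2\|Q\|_F^2.\tag{2}$$

An *algorithm* knows $f$, $d$ and $B$. It accesses $A$ through randomized, adaptive queries $a\mapsto Aa$ with $a\in\mathbb R^d$. Its *cost* is the number of queries.

A *Krylov algorithm* draws probes $v_1,v_2,\dots$ from any joint law independent of $A$. Each query starts the next probe or extends one of the chains $v_i,Av_i,A^2v_i,\dots$. The choice of chain, the stopping rule and the output may depend arbitrarily on everything seen. For $B=I$, this class contains the estimators of [1, 3], as well as Lanczos and block Lanczos quadrature.

**Definition.** A continuous $V:[-1,1]\to[0,\infty)$ is a *variance profile* for $f$ if the following holds for some $c>0$ and all large $N$. For every $d$ and every $B$ with $\|B\|_2\le1$, some algorithm has, on every $A\in\mathcal S_d$, expected cost at most $N$ and an output $Z$ satisfying
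$$\mathbf EZ=\operatorname{tr}(Bf(A)),\qquad\operatorname{Var}Z\le\frac{\operatorname{tr}V(A)}N+d^2e^{-cN}.\tag{3}$$
Let $\mathcal V(f)$ be the infimum of $\int V\,d\omega$ over all profiles. Let $\mathcal V_{\rm Kr}(f)$ be the same infimum for Krylov algorithms.

This extends the criterion of [1] to arbitrary algorithms. There, a probe applied to the random polynomial $\hat p$ has conditional variance at most $2\operatorname{tr}\hat p(A)^2$, and the weighted variance equals $\pi\int(\mathbf E\hat p^2-f^2)\,d\omega$. The last term in (3) allows for the randomness of the degree.

## 3 Optimal unbiased estimators of spectral-sums

### 3.1 Noise-driven Chebyshev estimators

Truncation stops a probe at the same degree in every eigenspace. We would like to keep probes longer in those parts of the spectrum where $f$ varies quickly. In the Chebyshev recurrence, the eigenvalue $\cos\alpha$ oscillates with frequency $\alpha$. A filter acting on the iteration index can therefore damp different eigenvalues at different rates, and it needs no products with $A$.

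Call $\psi$ a *disc* if it is holomorphic near $\overline{\mathbb D}$, maps $\overline{\mathbb D}$ into $\mathbb D$, and has $\psi(0)=0$. For a disc $\psi$ and a trigonometric polynomial $\gamma(z)=\sum_{|i|\le D}\gamma_iz^i$, put
$$f_{\psi,\gamma}(x)=\operatorname{Re}\int\gamma\,K(x,\psi)\,dm,\qquad V_{\psi,\gamma}(x)=\int|\gamma\,K(x,\psi)|^2dm.$$
The coefficients of $f_{\psi,\gamma}$ are $b_j=\operatorname{Re}\int\gamma\psi^{j-1}dm$, so it is a polynomial of degree at most $D+1$. Below, $\psi_i$ and $(\psi^2)_i$ denote Taylor coefficients.

**Algorithm 1** (noise-driven Chebyshev estimator)

1. Draw independent Rademacher vectors $v_0,\dots,v_{M-1}$. Set $v_t=0$ for $t\ge M$, and $k_t=0$ for $t<0$.
2. For $t=0,\dots,M+D-1$, form
$$y_t=v_t+\sum_{i=1}^t\big(2\psi_iAy_{t-i}-(\psi^2)_iy_{t-i}\big).$$
Query $Ay_t$, and set $k_t=Ay_t-\sum_{i=1}^t\psi_iy_{t-i}$.
3. Return $Z=\frac1M\operatorname{Re}\sum_{s<M}v_s^\top B\sum_{|i|\le D}\gamma_ik_{s-i}$.

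With one probe and the undamped choice $\psi(z)=z$, step 2 gives the usual vectors $k_t=T_{t+1}(A)v_0$. Iterations built from analytic maps are classical for linear systems [7], and noise-driven Chebyshev iterations have been used for Gaussian sampling [8].

**Lemma 1.** *Algorithm 1 costs at most $2(M+D)$ real queries. For $A\in\mathcal S_d$ and $\|B\|_2\le1$, it is unbiased for $\operatorname{tr}(Bf_{\psi,\gamma}(A))$, and*
$$\operatorname{Var}Z\le\frac2M\operatorname{tr}V_{\psi,\gamma}(A),\qquad\int V_{\psi,\gamma}\,d\omega=\frac12\int\frac{|\gamma|^2}{1-|\psi|^2}\,dm.$$

All proofs are in the appendix.

### 3.2 Main result: the optimal variance

Let $\mathcal H$ consist of the holomorphic functions $h(\zeta)=\sum_{j\ge1}h_j\zeta^{j-1}$ with real coefficients such that
$$(1-|\zeta|^2)|h(\zeta)|^2\le u(\zeta)\quad\text{on }\mathbb D$$
for some harmonic $u$ with $u(0)\le1$. Define
$$\|f\|_\star=\sup_{h\in\mathcal H}\sum_{j\ge1}b_jh_j.$$
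Harnack's inequality gives $|h(\zeta)|\le1/(1-|\zeta|)$, and hence $|h_j|\le ej$. So $\|f\|_\star$ is finite.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that every analytic $f$ satisfies*
$$c_0\|f\|_\star^2\le\mathcal V(f)\le32\|f\|_\star^2.$$

The upper bound uses finitely many runs of Algorithm 1, plus a randomly truncated series for a remainder. The lower bound needs only $B=I$, and it also holds for the mean squared error of biased algorithms. Applied to $f'$, the theorem gives the optimal variance of a stochastic partial derivative, with $A(\theta)=A+\theta I$ as a hard case.

Krylov algorithms are governed by a different quantity, a dyadic Besov norm:
$$\|f\|_{\rm dy}=\sum_{k\ge0}2^{k/2}\beta_k,\qquad\beta_k^2=\sum_{2^k\le j<2^{k+1}}b_j^2.$$

**Theorem 3.** *Every analytic $f$ satisfies $\mathcal V_{\rm Kr}(f)\asymp\|f\|_{\rm dy}^2$.*

The upper bound here is the multilevel scheme of [3], with its bias removed as in [1]. The lower bound shows that adaptive degrees and nonlinear outputs improve it by at most a constant factor.

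## 4 Lower bounds for adaptive algorithms

### 4.1 From algorithms to matrix polynomials

Start with the constant vectors $W_0=\mathbb R^n$ inside $\mathbb R[x]^n$. For $t=1,\dots,n$, choose $p_t\in W_{t-1}$ and set $W_t=W_{t-1}+\mathbb R\,xp_t$. We call $W=W_n$ an *$n$-reachable* space. It is a *Krylov space* if each $p_t$ is constant or equals $xp_s$ for some $s<t$.

Let $S(W)$ be the span of the matrix polynomials $p\tilde p^\top+\tilde pp^\top$ with $p,\tilde p\in W$. Write $\|F\|_\omega^2=\int\|F(x)\|_F^2\,d\omega$.

**Lemma 4.** *If $W$ is $n$-reachable and $F\in S(W)$, then every minor of $F$, of any size, has degree at most $2n$.*

**Lemma 5.** *Let $f$ be analytic. Let $q$ be a polynomial with $\int q\,d\omega=0$ and $\mu:=\int fq\,d\omega>0$. Suppose that*
$$\Big|\int q\operatorname{tr}F\,d\omega\Big|\le R\sqrt n\,\|F\|_\omega\tag{4}$$
*for all $n$, all $n$-reachable $W$ and all $F\in S(W)$. Then there are $N_0,k_0$ with the following property.*

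*Let $N\ge N_0$, $k\ge k_0N^4$, $L=20N+1$ and $d=Lk$. Every algorithm with expected cost at most $N$ on $\mathcal S_d$ has*
$$\mathbf E(Z-\operatorname{tr}f(A))^2\ge\frac{\mu^2d}{6400R^2N}$$
*for some $A$ whose eigenvalues are the $L$ Chebyshev nodes, each with multiplicity at most $2k$. Consequently $\mathcal V(f)\gtrsim\mu^2/R^2$.*

*For polynomial $f$, one may take $N_0=\max(\deg f,\deg q)$. If (4) is assumed only for Krylov spaces, the conclusions hold for Krylov algorithms and $\mathcal V_{\rm Kr}$.*

Perturbing multiplicities and approximating Wishart matrices by Gaussians are ideas from [5, 6]. Our simulation keeps the space $W$ that the algorithm actually reaches, which avoids their quadratic loss.

### 4.2 A trace inequality

**Lemma 6.** *Let $F$ be a real symmetric matrix polynomial of any size, all of whose minors have degree at most $D$. Then*
$$\|\operatorname{tr}F\|_\star\lesssim\sqrt D\,\|F\|_\omega.$$

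The closest scalar results we know are Pekarskii's Bernstein-type inequalities for rational functions [9]. Our proof uses a cut-off extension in the spirit of Dyn'kin [10], and Green's formula as in Wolff's proof of the corona theorem [11].

## 5 Applications

### 5.1 Log-determinant and nuclear norm

**Corollary 7.** *Suppose $|b_1|\ge|b_2|\ge\cdots$, and the signs are constant or alternating. Then*
$$\mathcal V(f)\asymp\mathcal V_{\rm Kr}(f)\asymp\Big(\sum_{j\ge1}|b_j|\Big)^2.$$
*In particular, on $[1/\kappa,1]$ with $\kappa\ge2$, both optima have the following orders.*

| Objective | Value | Partial derivative |
|---|---|---|
| $\log\det A$ | $\log^2\kappa$ | $\kappa^2$ |
| $\operatorname{tr}A^{1/2}$ | $1$ | $\kappa$ |

### 5.2 Functions for which truncation is suboptimal

**Theorem 8.**

*(a) Every polynomial of degree $D\ge2$ satisfies $\mathcal V_{\rm Kr}(f)\lesssim\mathcal V(f)\log D$.*

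*(b) For every large $D$, some polynomial $f$ of degree at most $D$ has $\mathcal V(f)\lesssim1$ and $\mathcal V_{\rm Kr}(f)\gtrsim\log D$. Moreover, for every $N\ge8D$:*

- *Algorithm 1 estimates $\operatorname{tr}f(A)$ without bias, with cost at most $N$ and variance $\lesssim d/N$, for all $d$ and all $A\in\mathcal S_d$.*
- *For all large multiples $d$ of $20N+1$, every Krylov algorithm of expected cost at most $N$ has mean squared error $\gtrsim d\log D/N$ on some $A\in\mathcal S_d$.*

*(c) For every $r$, some rational function with $r$ conjugate pairs of poles has $\mathcal V_{\rm Kr}(f)\gtrsim r\,\mathcal V(f)>0$.*

Part (c) shows where the gain comes from. Its poles lie over different parts of the spectrum, at very different distances from it. Krylov algorithms must divide their budget among the poles, whereas a noise-driven recurrence can serve different parts of the spectrum at once.

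## 6 Conclusion

We determined the optimal Chebyshev-weighted variance of every analytic spectral-sum, and the largest loss incurred by choosing only degrees. Theorem 2 is asymptotic in the budget, and it obtains $\psi$ and $\gamma$ by duality. All results assume exact arithmetic. We leave open the sharp constants, an efficient way to choose $\psi$, and the analogous characterization with $\sup V$ in place of $\int V\,d\omega$.

## References

[1] I. Han, H. Avron, J. Shin. Stochastic Chebyshev gradient descent for spectral optimization. NeurIPS, 2018.

[2] M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. Comm. Statist. Simulation Comput., 1989.

[3] E. Hallman, D. Troester. A multilevel approach to stochastic trace estimation. arXiv:2103.10516.

[4] Q. Luo, F. Schäfer. Optimal Krylov on average. arXiv:2504.03914.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.

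[6] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[7] W. Niethammer, R. Varga. The analysis of $k$-step iterative methods for linear systems from summability theory. Numer. Math., 1983.

[8] C. Fox, A. Parker. Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. Bernoulli, 2017.

[9] A. Pekarskii. Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation. Math. USSR-Sb., 1985.

[10] E. Dyn'kin. Inequalities for rational functions. J. Approx. Theory, 1997.

[11] J. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[12] E. Poletsky. Plurisubharmonic functions as solutions of variational problems. Proc. Sympos. Pure Math. 52, 1991.

[13] A. Hartmann, X. Massaneda, A. Nicolau, P. Thomas. Interpolation in the Nevanlinna and Smirnov classes and harmonic majorants. J. Funct. Anal., 2004.

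[14] D. von Rosen. Moments for the inverted Wishart distribution. Scand. J. Statist., 1988.

## A Proof of theorems

We use two more lemmas, proved in Section A.5.

**Lemma 9.** *(a) If $V_1,\dots,V_r$ are profiles for $f_1,\dots,f_r$, independent runs give profiles for $\sum_if_i$ with integrals arbitrarily close to $\big(\sum_i(\int V_i\,d\omega)^{1/2}\big)^2$.*

*(b) The constant $5\big(\sum_{j\ge1}\sqrt j\,|b_j|\big)^2$ is a profile for $f$. It is achieved by a Krylov algorithm that chooses its chains in advance.*

**Lemma 10.** *Let $h=\sum_{j\ge1}h_j\zeta^{j-1}$ be holomorphic in $\mathbb D$, and put $\phi=(1-|\zeta|^2)|h|^2$.*

*(a) If $\int\phi\circ\psi\,dm\le3$ for every disc $\psi$, then $\phi$ has a harmonic majorant $u$ with $u(0)\le32$.*

*(b) If $\sum_j|h_j|^2/j\le1/4$, then $\phi$ has a harmonic majorant $u$ with $u(0)\le1$.*

### A.1 Proof of Theorem 2: optimal variance

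**Upper bound.** Let $\mathsf p(f)^2$ be the infimum of $\int V\,d\omega$ over profiles obtained from finite sums of independent runs of Algorithm 1 and the estimator of Lemma 9(b). Then $\mathcal V\le\mathsf p^2$. By Lemma 9, $\mathsf p$ is a seminorm on the real analytic functions, and $\mathsf p(f)\le\sqrt5\sum_j\sqrt j\,|b_j|$.

For large $N$, take $M=\lfloor N/2\rfloor-D\ge N/3$ in Lemma 1. This gives the profile $6V_{\psi,\gamma}$, so
$$\mathsf p(f_{\psi,\gamma})^2\le3\int\frac{|\gamma|^2}{1-|\psi|^2}\,dm.$$

Fix $f$. The Hahn–Banach theorem gives a linear functional $\mathcal L$ with $|\mathcal L|\le\mathsf p$ and $\mathcal L(f)=\mathsf p(f)$. Put $h_j=\mathcal L(T_j)$. The bound on $\mathsf p$ shows that $|h_j|\le\sqrt{5j}$, and that $\mathcal L(g)=\sum_{j\ge1}b_j(g)h_j$ for every analytic $g$. In particular,
$$\operatorname{Re}\int\gamma\,h(\psi)\,dm=\mathcal L(f_{\psi,\gamma})\le\Big(3\int\frac{|\gamma|^2}{1-|\psi|^2}\,dm\Big)^{1/2}.$$
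Let $\gamma$ tend to $(1-|\psi|^2)\overline{h(\psi)}$ in $L^2(m)$. We obtain $\int(1-|\psi|^2)|h(\psi)|^2dm\le3$ for every disc. By Lemma 10(a), $h/\sqrt{32}\in\mathcal H$. Therefore $\mathsf p(f)=\sum_jb_jh_j\le\sqrt{32}\,\|f\|_\star$.

**Lower bound.** Assume $\|f\|_\star>0$. If $h\in\mathcal H$ has majorant $u$ and $r<1$, then $h(r\zeta)$ has majorant $u(r\zeta)$. Every sufficiently long Taylor section $\tilde h$ of $h(r\zeta)$ is uniformly within $1$ of it. Thus $\tilde h/2\in\mathcal H$, with majorant $(u(r\zeta)+1)/2$.

It follows that some polynomial $h\in\mathcal H$ has $\sum_jb_jh_j\ge\|f\|_\star/3$. Set $q=\sum_jh_jT_j$, so that $\int fq\,d\omega\ge\|f\|_\star/6$. For $n$-reachable $W$ and $F\in S(W)$, Lemmas 4 and 6 give
$$\Big|\int q\operatorname{tr}F\,d\omega\Big|\le\tfrac12\|\operatorname{tr}F\|_\star\lesssim\sqrt n\,\|F\|_\omega.$$
Lemma 5 now applies with an absolute constant $R$. ∎

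### A.2 Proof of Theorem 3: Krylov algorithms

**Upper bound.** Let $f_k=\sum_{2^k\le j<2^{k+1}}b_jT_j$. By (2), averaging $v^\top Bf_k(A)v$ over $\lfloor N/2^{k+1}\rfloor$ probes gives the profile $2^{k+3}f_k^2$. Its integral is $2^{k+2}\beta_k^2$.

Use these estimators for $k\le k_1$, use Lemma 9(b) for the remainder, and combine them by Lemma 9(a). All chains are chosen in advance, so this is a Krylov algorithm. Letting $k_1\to\infty$ gives $\mathcal V_{\rm Kr}(f)\le4\|f\|_{\rm dy}^2$.

**Lower bound.** Take $q=\sum_{k\le k_1}2^{k/2}f_k/\beta_k$, omitting zero blocks. Then $\int fq\,d\omega=\frac12\sum_{k\le k_1}2^{k/2}\beta_k$. The Chebyshev truncation $q_{\le j}$ satisfies
$$\int q_{\le j}^2\,d\omega\le\tfrac12\sum_{2^k\le j}2^k\le j.$$

A Krylov space is spanned by the constants and by vectors $x^jc_i$ with $j\le n_i$. Here $c_1,\dots,c_n\in\mathbb R^n$ and $\sum_in_i\le n$. Order the indices so that $n_1\ge n_2\ge\cdots$. Choose an orthonormal basis with $c_i\in\operatorname{span}(e_1,\dots,e_i)$.

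In this basis, the $i$th coordinate of every $p\in W$ has degree at most $n_i$. Hence $\deg F_{ii}\le2n_i$ for $F\in S(W)$, and
$$\Big|\int q\operatorname{tr}F\,d\omega\Big|=\Big|\sum_i\int q_{\le2n_i}F_{ii}\,d\omega\Big|\le\sqrt{2n}\,\|F\|_\omega.$$
Apply Lemma 5 with $R=\sqrt2$, and let $k_1\to\infty$. ∎

### A.3 Proof of Corollary 7: monotone coefficients

The functions $\pm1/(1-\zeta)$ and $\pm1/(1+\zeta)$ belong to $\mathcal H$, with Poisson kernels as majorants. Hence $\|f\|_\star\ge\sum_{j\ge1}|b_j|$. Monotonicity gives
$$\|f\|_{\rm dy}\le\sum_k2^k|b_{2^k}|\le2\sum_{j\ge1}|b_j|.$$
The first claim follows from Theorems 2 and 3 and $\mathcal V\le\mathcal V_{\rm Kr}$.

Up to signs and additive constants, $\log x$, $1/x$ and $x^{\pm1/2}$ are limits of positive combinations of the functions $1/(x+s)$ with $s\ge0$. These have coefficients $c(-\varrho)^j$ for $j\ge1$, where $c>0$ and $0<\varrho<1$. So the first claim applies, and $\sum_{j\ge1}|b_j|=|f(1/\kappa)-b_0|$.

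Let $x_0$ be the midpoint of the interval. Since $f$ is monotone, the last quantity lies between $\frac12|f(1/\kappa)-f(x_0)|$ and $|f(1/\kappa)-f(1)|$. This gives the table. ∎

### A.4 Proof of Theorem 8: the gap

**(a)** Apply Lemma 10(b) with $h_j$ proportional to $jb_j$. It gives $\|f\|_\star^2\ge\frac14\sum_jjb_j^2$. By Cauchy–Schwarz, $\|f\|_{\rm dy}^2\le(1+\log_2D)\sum_jjb_j^2$. Now use Theorems 2 and 3.

**(b)** Let $r$ be the largest integer with $144^r<D$.

*The disc.* Write
$$\delta(\alpha)=\Big(\frac{2+\cos\alpha}6\Big)^r=\sum_{j=0}^rg_j\cos j\alpha.$$
Here $g_j\ge0$, $\sum_jg_j=2^{-r}$ and $6^{-r}\le\delta\le2^{-r}$. Put $\psi(z)=z\exp(-\sum_jg_jz^j)$. Then $\psi$ is a disc, and
$$\psi(e^{i\alpha})=e^{-\delta(\alpha)+i\varphi(\alpha)},\qquad|\delta'|,\ |\varphi'-1|\le r2^{-r}\le\tfrac12.$$

Given $|\xi|=1$, choose $\alpha_0$ with $\xi e^{i\varphi(\alpha_0)}=1$, and put $\delta_0=\delta(\alpha_0)$. At circular distance $s$ from $\alpha_0$, we have $|1-\xi\psi|\gtrsim\delta+s\gtrsim\delta_0+s$. Also
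$$K(\operatorname{Re}\xi,\zeta)=\frac12\Big(\frac\xi{1-\xi\zeta}+\frac{\bar\xi}{1-\bar\xi\zeta}\Big).$$
It follows, uniformly in $x\in[-1,1]$, that $|K(x,\psi)|\lesssim6^r$ and
$$\int\delta\,|K(x,\psi)|^2dm\lesssim\sup_{\delta_0\ge6^{-r}}\int_0^\pi\frac{\delta_0+r2^{-r}s}{(\delta_0+s)^2}\,ds\lesssim1+r^22^{-r}\lesssim1.\tag{5}$$

*The weight.* We have $|(\log\delta)'|\le r$. So for each $r\le k<2r$ there is an interval $I_k\subset[0,\pi]$ of length $1/(2r)$ on which $2^{-k-1}<\delta<2^{-k}$. These intervals are disjoint. With independent uniform $\varepsilon_k\in\{\pm1,\pm i\}$, define
$$\tilde\gamma=\sum_{k=r}^{2r-1}\varepsilon_k2^{-k/2}\mathbf 1_{I_k}e^{-i(2^k-1)\varphi},\qquad\tilde b_j=\operatorname{Re}\int\tilde\gamma\,\psi^{j-1}dm.$$
Then $|\tilde\gamma|^2\le2\delta$.

For $j=2^k+l$ with $0\le l<r$, the $k$th summand contributes $\operatorname{Re}(\varepsilon_kz_j)$ to $\tilde b_j$, where
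$$z_j=2^{-k/2}\int_{I_k}e^{-(j-1)\delta}e^{il\varphi}\,dm.$$
On $I_k$ we have $(j-1)\delta\le2$, and $l\varphi$ varies by at most $3/4$. Thus $|z_j|\gtrsim2^{-k/2}/r$.

For any real vector $a$ and complex vector $z$, the triangle inequality gives
$$\mathbf E\|a+\operatorname{Re}(\varepsilon_kz)\|\ge\tfrac12(\|\operatorname{Re}z\|+\|\operatorname{Im}z\|)\ge\tfrac12\|z\|.$$
Apply this to each block, conditioning on the other phases, and sum over $k$. Some choice of phases then satisfies
$$\sum_{k=r}^{2r-1}2^{k/2}\Big(\sum_{l<r}\tilde b_{2^k+l}^2\Big)^{1/2}\gtrsim\sqrt r.\tag{6}$$

*Truncation.* The total variation of $\tilde\gamma$ is $\lesssim2^r$, so its $j$th Fourier coefficient is $\lesssim2^r/|j|$. Its Fourier section $\gamma$ of degree $144^r$ therefore has $\|\gamma-\tilde\gamma\|_{L^2(m)}\lesssim6^{-r}$.

Set $f=f_{\psi,\gamma}$, which has degree at most $D$. Since $|b_j-\tilde b_j|\lesssim6^{-r}$, replacing $\tilde b$ by $b$ changes the left side of (6) by $O(r^{3/2}3^{-r})$. Hence $\|f\|_{\rm dy}^2\gtrsim r\asymp\log D$. The claims about Krylov algorithms follow from Lemma 5, using the polynomial $q$ of Section A.2, whose degree is at most $D$.

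Finally, (5) and the bound $|K(x,\psi)|\lesssim6^r$ give $\sup_xV_{\psi,\gamma}(x)\lesssim1$. Apply Lemma 1 with $M=\lfloor N/2\rfloor-144^r\ge N/4$.

**(c)** Fix distinct $\alpha_1,\dots,\alpha_r\in(0,\pi)$, and let $\epsilon\to0$ through powers of $2$. Put
$$a_k=(1-\epsilon^k)e^{i\alpha_k},\qquad f(x)=\sum_{k=1}^r\epsilon^k\operatorname{Re}K(x,a_k).$$
Let $h\in\mathcal H$ have majorant $u$. The Poisson representation of $u$ gives
$$\sum_k\epsilon^ku(a_k)\le\sup_{|\xi|=1}\sum_k\frac{2\epsilon^{2k}}{|\xi-a_k|^2}\le2+o(1).$$
Hence, for small $\epsilon$,
$$\sum_jb_jh_j\le\sum_k\epsilon^k|h(a_k)|\le\sum_k\big(\epsilon^ku(a_k)\big)^{1/2}\le\sqrt{3r}.$$

On the block $\epsilon^{-k}\le j<2\epsilon^{-k}$, the $k$th summand contributes $\epsilon^k(1-\epsilon^k)^{j-1}\cos((j-1)\alpha_k)$ to $b_j$. Its root mean square is $\gtrsim\epsilon^k$, while the other summands are uniformly $o(\epsilon^k)$. Each of these $r$ blocks therefore contributes $\gtrsim1$ to $\|f\|_{\rm dy}$.

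Thus $\|f\|_{\rm dy}^2\gtrsim r^2$ and $0<\|f\|_\star^2\le3r$. Theorems 2 and 3 finish the proof. ∎

### A.5 Proof of lemmas

#### A.5.1 Proof of Lemma 1

Each complex query takes two real ones. In terms of generating functions, step 2 says that $(1-2\psi A+\psi^2)y=v$ and $k=(A-\psi)y$. So $k(z)=K(A,\psi(z))v(z)$.

Let $c_i(x)$ be the Fourier coefficients of $\gamma K(x,\psi)$. Then
$$Z=\frac1M\sum_{s,t<M}v_s^\top B\operatorname{Re}c_{s-t}(A)\,v_t.$$
This is a quadratic form in one long Rademacher vector. By (2), its mean is $\operatorname{tr}(B\operatorname{Re}c_0(A))=\operatorname{tr}(Bf_{\psi,\gamma}(A))$. By (2) and Parseval's identity,
$$\operatorname{Var}Z\le\frac2M\sum_i\|c_i(A)\|_F^2=\frac2M\operatorname{tr}V_{\psi,\gamma}(A).$$
The formula for the integral follows from (1). ∎

#### A.5.2 Proof of Lemma 4

The matrix $Q=[p_1,\dots,p_n]$ satisfies $Q=E+xQ\Gamma$, with $E,\Gamma$ constant and $\Gamma$ strictly upper triangular. So $W$ is spanned by the columns of
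$$P=[\,I,\ xE(I-x\Gamma)^{-1}].$$
A square submatrix of $P$ has the form $P_0+xE'(I-x\Gamma)^{-1}P_1$, with $P_0,E',P_1$ constant. Since $\det(I-x\Gamma)=1$, its determinant equals
$$\det\begin{pmatrix}I-x\Gamma&P_1\\-xE'&P_0\end{pmatrix}.$$
Only $n$ columns involve $x$, and they are linear in $x$. So this determinant has degree at most $n$. Every $F\in S(W)$ equals $PCP^\top$ for a constant matrix $C$, and the Cauchy–Binet formula gives the claim. ∎

#### A.5.3 Proof of Lemma 5

Put $n=10N$, so that $L=2n+1$. Let $x_1,\dots,x_L$ be the Chebyshev nodes, and set
$$\tau^2=\frac k{4R^2Ln}.$$
Take $N_0\ge\deg q$ so large that $\frac1L\sum_\ell f(x_\ell)q(x_\ell)\ge3\mu/4$ for all $N\ge N_0$. If $f$ is a polynomial of degree at most $N$, this average equals $\mu$.

We have $\sum_\ell q(x_\ell)=0$. Rounding partial sums gives integers $\nu_\ell$ with $\sum_\ell\nu_\ell=0$ and $|\nu_\ell-\tau q(x_\ell)|\le1$. For $\vartheta\in\{0,1\}$, let $\Lambda_\vartheta$ be diagonal, with $x_\ell$ repeated $d_\ell=k+\vartheta\nu_\ell$ times.

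For large $k_0$, all multiplicities lie in $[k/2,2k]$, and
$$\Delta:=\operatorname{tr}f(\Lambda_1)-\operatorname{tr}f(\Lambda_0)\ge L\big(\tfrac34\tau\mu-\|f\|_\infty\big)\ge\tfrac12L\tau\mu.$$
Thus $\Delta^2\ge\mu^2d/(160R^2N)$.

Let $A=U^\top\Lambda U$, where $\Lambda=\Lambda_\vartheta$ and $U$ is Haar orthogonal. We first show that, for any algorithm making $n$ queries, the two output laws are within total variation distance $0.4$.

**Step 1: simulation.** Draw independent standard Gaussian vectors $g_1,\dots,g_n\in\mathbb R^d$. For $p\in\mathbb R[x]^n$ with coordinates $p^{(i)}$, write $p[g]=\sum_ip^{(i)}(\Lambda)g_i$. Then
$$\langle p[g],\tilde p[g]\rangle=\sum_\ell p(x_\ell)^\top G_\ell\,\tilde p(x_\ell),\tag{7}$$
where the $G_\ell$ are independent $n\times n$ Wishart matrices with $d_\ell$ degrees of freedom.

We sample $U$ gradually. At each moment it has been fixed on a subspace $E$, and it is conditionally uniform among the orthogonal extensions. For each $e\in E$, we keep some $p$ in the current space $W_t$ with $Ue=p[g]$. The $t$th query $a$ is processed in two moves.

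1. If $a\notin E$, take its normalized component orthogonal to $E$. Map this to the normalized projection of an unused $g_i$ onto $(UE)^\perp$, and enlarge $E$. Now $Ua=p_t[g]$ for a known $p_t\in W_{t-1}$.
2. We have $\Lambda Ua=(xp_t)[g]$. If this vector is outside $UE$, draw a uniform unit vector in $E^\perp$. Map it to the normalized component of $(xp_t)[g]$ orthogonal to $UE$, and enlarge $E$.

Both moves sample from the correct conditional law of $U$. They determine the answer $U^\top\Lambda Ua\in E$. All coefficients, including those of the answer, are computed from the inner products (7).

For a Krylov algorithm, first apply move 1 to $v_1,\dots,v_n$. These probes are then represented by constant vectors. Each $p_t$ can be taken constant or equal to an earlier $xp_s$, so $W_n$ is a Krylov space.

Thus the output comes from a randomized procedure that does not depend on $\vartheta$. Before choosing $p_{t+1}$, it sees only the orthogonal projection of $G=(G_\ell)_\ell$ onto
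$$S_t=\{(F(x_\ell))_\ell:F\in S(W_t)\}.$$
At the end it sees the projection onto $S_n$. Extend the procedure to all tuples of symmetric matrices: if its formulas become undefined, let all remaining $p_t$ and the output be zero.

**Step 2: Gaussian approximation.** Let $\mathcal N(M,\sigma^2)$ denote the isotropic Gaussian on symmetric matrices, for the Frobenius inner product. Let $Y$ be an $n\times n$ Wishart matrix with $s\ge4n$ degrees of freedom, and put $a=s-n-1$.

The logarithm of its density relative to $\mathcal N(sI,2s)$ has gradient $\frac12(aY^{-1}-2I+Y/s)$. The standard moment formulas [14] are
$$\mathbf EY^{-1}=\frac Ia,\qquad\mathbf E\operatorname{tr}Y^{-2}=\frac{n(a+n)}{(a+1)a(a-2)},\qquad\mathbf E\operatorname{tr}Y^2=ns(s+n+1).$$
The Gaussian logarithmic Sobolev inequality therefore bounds the relative entropy by
$$\frac s4\,\mathbf E\|aY^{-1}-2I+Y/s\|_F^2=\frac{sn}4\Big(\frac{a(n+1)+2}{(a+1)(a-2)}-\frac{n+1}s\Big)\lesssim\frac{n^3}s.$$

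Next, the relative entropy of $\mathcal N(d_\ell I,2d_\ell)$ with respect to
$$\mathcal N\big((k+\vartheta\tau q(x_\ell))I,\ 2k\big)\tag{8}$$
is $\lesssim n^2\nu_\ell^2/k^2+n/k=O_{q,R}(n/k)$.

Sum each bound over $\ell$ and apply Pinsker's inequality. For large $k_0$, replacing the $G_\ell$ by independent matrices with laws (8) changes each output law by at most $0.1$ in total variation.

**Step 3: information.** Put $\mathbf q=(q(x_\ell)I)_\ell$. In the Gaussian model, conditionally on the past, the projection onto $S_t\ominus S_{t-1}$ is isotropic Gaussian with variance $2k$. Its means under the two hypotheses differ by the projection of $\tau\mathbf q$. By the chain rule, the relative entropy of the transcripts is
$$\frac{\tau^2}{4k}\,\mathbf E\|P_{S_n}\mathbf q\|^2.$$

By Lemma 4, the quadrature rule is exact for $\|F\|_F^2$ and $q\operatorname{tr}F$ whenever $F\in S(W_n)$. So (4) gives $\|P_{S_n}\mathbf q\|^2\le LR^2n$, and the relative entropy is at most $1/16$. Pinsker's inequality and Step 2 give the claimed distance $0.4$.

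**Step 4: testing.** Suppose an algorithm with expected cost at most $N$ has mean squared error below $\Delta^2/40$ on every matrix in both ensembles. Stop it after $n$ queries, and guess $\vartheta$ by the nearer of the two spectral-sums.

By Markov's inequality, it is interrupted with probability at most $0.1$. Its estimate is off by $\Delta/2$ or more with probability at most $0.1$. The test thus errs with probability at most $0.2$ under each hypothesis. This forces total variation distance at least $0.6$, a contradiction.

Finally, let $V$ be a profile. Take $k=\lceil k_0N^4\rceil$ and let $N\to\infty$. On our matrices, $\operatorname{tr}V(A)\le2d(\int V\,d\omega+o(1))$, while $d^2e^{-cN}=o(d/N)$. Hence $\int V\,d\omega\gtrsim\mu^2/R^2$. ∎

#### A.5.4 Proof of Lemma 6

Fix a nonzero $h\in\mathcal H$ with majorant $u$. By dilation, as in Section A.1, we may assume that $h$ is holomorphic and $u$ is positive and harmonic near $\overline{\mathbb D}$. It suffices to show that
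$$\sum_{j\ge1}b_j(\operatorname{tr}F)\,h_j\lesssim\mathcal E:=D+\|F\|_\omega^2.\tag{9}$$
Replacing $F$ by $cF$ and optimizing over $c>0$ then proves the lemma.

**The surface.** Let $X$ be the Riemann surface, over $0<|\zeta|\le1$, of
$$\det\Big(wI-F\Big(\frac{\zeta+\zeta^{-1}}2\Big)\Big)=0.$$
Irreducible factors are counted with multiplicity, and components with $w\equiv0$ are omitted. The equation is monic, so $w$ is holomorphic on $X$. Over the unit circle the matrix is real symmetric. There, the sums of $w$ and $|w|^2$ over the sheets are $\operatorname{tr}F$ and $\|F\|_F^2$.

Near $\zeta=0$, each sheet has a Puiseux expansion with leading term $c\zeta^{-\alpha}$, where $c\ne0$. For a generic constant value of $w$, the determinant has a pole at $\zeta=0$ of order $\sum\max(\alpha,0)$, summed over the sheets. The assumption on minors gives
$$\sum\max(\alpha,0)\le D.\tag{10}$$

All area integrals below are conformally invariant. Derivatives may therefore be taken in any local coordinate, including at branch points. We apply Green's formula over $\epsilon\le|\zeta|\le1$ and let $\epsilon\to0$.

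Define
$$H=\zeta h,\quad g=\log|\zeta|^{-2},\quad\lambda=\log\frac ug,\quad S=\log|w|^2,\quad t=\frac{g|w|^2}u,\quad\sigma=\log t=S-\lambda.$$
The functions $u$ and $g$ are harmonic, and so is $S$ where $w\ne0$. We have
$$g|H|^2\le u,\qquad\Delta\lambda=|\nabla\log g|^2-|\nabla\log u|^2\ge0.\tag{11}$$
With $r=|\zeta|$, the first inequality follows from $r^2\log r^{-2}\le1-r^2$. The second follows from Harnack's estimate:
$$|\nabla\log u|\le\frac2{1-r^2}\le\frac1{r\log(1/r)}=|\nabla\log g|.$$

The function $t$ tends to $0$ at the unit circle. As $\zeta\to0$, it tends to $0$ on sheets with $\alpha<0$, and to $\infty$ on the others. So each set $X_c=\{|\sigma|\le c\}$ is compact in the interior of $X$.

**Step 1: an energy identity.** Put $a=t/(1+t)$ and
$$\mathbf J=ua\nabla(S+\lambda)-\log(1+t)\nabla u=\frac{g\nabla|w|^2-|w|^2\nabla g}{1+t}+\big(a-\log(1+t)\big)\nabla u.$$
The second expression shows that $\mathbf J$ is smooth at the zeros of $w$ and up to the unit circle. We use the identities
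$$\nabla a=a(1-a)\nabla\sigma,\qquad\nabla\log(1+t)=a\nabla\sigma,\qquad\Delta\lambda+2\nabla\log u\cdot\nabla\lambda=|\nabla\lambda|^2.$$
They give
$$\begin{aligned}\operatorname{div}\mathbf J&=ua(1-a)\big(|\nabla S|^2-|\nabla\lambda|^2\big)+ua\big(\Delta\lambda+2\nabla\log u\cdot\nabla\lambda\big)\\&=ua(1-a)|\nabla S|^2+ua^2|\nabla\lambda|^2.\end{aligned}$$

On the unit circle, $g=t=0$ and $\partial_rg=-2$. The outward flux there is $4\pi\|F\|_\omega^2$.

On the circle $r=\epsilon$, the terms containing $\nabla u$ or $\nabla\log g$ have flux $O(\epsilon\log(1/\epsilon)+1/\log(1/\epsilon))$. Also $-r\partial_rS\to2\alpha$ on each sheet. So the outward flux there tends to $4\pi u(0)\sum\max(\alpha,0)$.

By (10), $\int_X\operatorname{div}\mathbf J\le4\pi\mathcal E$. The integrand is nonnegative, and $a$ and $1-a$ are bounded below on $X_3$. Therefore
$$\int_{X_3}u\big(|\nabla S|^2+|\nabla\sigma|^2\big)\lesssim\mathcal E.\tag{12}$$

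**Step 2: cut-off functions.** Fix a smooth nondecreasing $\eta$ that vanishes on $(-\infty,-3]$, is constant on $[3,\infty)$, and has $\eta'\ge1$ on $[-2,2]$. Apply Green's formula to $u$ and $\eta(\sigma)$. The boundary terms tend to zero, so
$$\int_Xu\,\eta'(\sigma)\Delta\lambda=\int_Xu\,\eta''(\sigma)|\nabla\sigma|^2.$$
By (11) and (12), this gives $\int_{X_2}u|\Delta\lambda|\lesssim\mathcal E$. Hence, for any fixed smooth $\chi$ with $\chi'$ supported in $[-2,2]$,
$$\int_Xu\big(|\nabla\chi(\sigma)|^2+|\Delta\chi(\sigma)|\big)\lesssim\mathcal E.\tag{13}$$

**Step 3: the derivative of $H$.** Let $\kappa=\kappa(\sigma)\ge0$ be a fixed smooth cut-off, equal to $1$ on $X_1$ and supported in $X_2$. Since $g$ is harmonic, $\int_Xg\Delta(|H|^2\kappa^2)=0$. Expanding and using (11),
$$4\int_Xg\kappa^2|H'|^2\le8\int_X\sqrt g\,\kappa|H'|\,\sqrt u\,|\nabla\kappa|+\int_Xu|\Delta(\kappa^2)|.$$
Cauchy–Schwarz and (13) now give
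$$\int_{X_1}g|H'|^2\lesssim\mathcal E.\tag{14}$$

**Step 4: the trace.** Let $\chi=\chi(\sigma)$ be a fixed smooth function, equal to $1$ for $\sigma\le-1$ and to $0$ for $\sigma\ge1$. Apply Green's formula to $g$ and $\Xi=\chi\operatorname{Re}(Hw)$.

Near $\zeta=0$, $\Xi$ vanishes on sheets with $\alpha\ge0$. On the other sheets, $\Xi=O(r)$ and $\nabla\Xi=O(1)$. So only the unit circle contributes, and
$$\int_Xg\Delta\Xi=4\pi\int\operatorname{Re}H(\zeta)\operatorname{tr}F(\operatorname{Re}\zeta)\,dm=2\pi\sum_{j\ge1}b_j(\operatorname{tr}F)\,h_j.$$

The integrand on the left vanishes outside $X_1$. On $X_1$ we have $g|w|^2\lesssim u$, $g|Hw|\lesssim u$ and $|w'|=|w||\nabla S|/2$. Therefore
$$\begin{aligned}|g\Delta\Xi|&\le g|Hw||\Delta\chi|+2g\big(|H'||w|+|H||w'|\big)|\nabla\chi|\\&\lesssim u|\Delta\chi|+u|\nabla\chi|^2+u|\nabla S|^2+g|H'|^2.\end{aligned}$$
The bounds (12)–(14) prove (9). ∎

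#### A.5.5 Proof of Lemma 9

**(a)** Choose $\alpha_i>0$ with $\sum_i\alpha_i<1$, and give the $i$th estimator the budget $\lceil\alpha_iN\rceil$. The sum has profile $\sum_iV_i/\alpha_i$. Optimize over the $\alpha_i$.

**(b)** The term $b_0\operatorname{tr}B$ is known. Assume that $s=\sum_j\sqrt j\,|b_j|>0$, and put $J=\lfloor N^{1/3}\rfloor$ and $J'=\lfloor N/4\rfloor$.

For each $1\le j\le J$ with $b_j\ne0$, estimate $b_j\operatorname{tr}(BT_j(A))$ using $\lceil N|b_j|/(2s\sqrt j)\rceil$ fresh probes. The total cost is at most $N/2+J^2$. By (2), the variance is at most $4ds^2/N$.

For the remaining terms, draw an integer $G\ge0$ with $\Pr(G\ge i)=\rho^{-i}$. Apply one probe to $B\hat p(A)$, where
$$\hat p=\sum_{J<j\le J'}b_jT_j+\sum_{i=1}^G\rho^ib_{J'+i}T_{J'+i}.$$
This estimate is unbiased, by absolute convergence, and its expected cost is $N/4+O_f(1)$.

On $[-1,1]$, the two sums are $O_f(\rho^{-J})$ and $O_f(G\rho^{-J'})$. Conditioning on $G$ bounds the variance by $O_f(d\rho^{-2J}+d^2\rho^{-2J'})$. For large $N$, (3) follows with $V=5s^2$. ∎

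#### A.5.6 Proof of Lemma 10

Fix $\zeta\in\mathbb D$, and let $\varphi(\xi)=(\zeta+\xi)/(1+\bar\zeta\xi)$. The function
$$s(\xi)=\frac{\phi(\varphi(\xi))}{1-|\xi|^2}=|\varphi'(\xi)|\,|h(\varphi(\xi))|^2$$
is subharmonic, and $s(0)=\phi(\zeta)$.

For $a\in\mathbb D\setminus\{0\}$, let $P_a$ be the Poisson kernel with pole $a/|a|$, normalized by $P_a(0)=1$. Since $\big|a/|a|-\zeta\big|\le2|1-\bar a\zeta|$,
$$\frac{1-|\zeta|^2}{|1-\bar a\zeta|^2}\le4P_a(\zeta).\tag{15}$$

**(a)** We use the following case of Poletsky's theorem [12]. Let $\phi$ be continuous on $\mathbb D$. Let $U(\zeta)$ be the supremum of $\int\phi\circ\psi\,dm$ over maps $\psi:\overline{\mathbb D}\to\mathbb D$ that are holomorphic near $\overline{\mathbb D}$ and have $\psi(0)=\zeta$. Then $U$ is superharmonic or identically $+\infty$.

In our case $U\ge\phi\ge0$ and $U(0)\le3$. We pass from this majorant to a harmonic one by averaging; see [13] for related results. The Riesz decomposition gives
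$$U=u_0+\int G(\cdot,a)\,d\nu(a),\qquad G(\zeta,a)=\log\Big|\frac{1-\bar a\zeta}{\zeta-a}\Big|.$$
Here $u_0\ge0$ is harmonic, and $\nu\ge0$ has no atom at $0$.

The mean of $G(\varphi(\xi),a)$ over $|\xi|=1/2$ is $\min(G(\zeta,a),\log2)$. By (15),
$$\min(G(\zeta,a),\log2)\le1-e^{-2G(\zeta,a)}=\frac{(1-|a|^2)(1-|\zeta|^2)}{|1-\bar a\zeta|^2}\le8G(0,a)P_a(\zeta).$$
On that circle, $s\le\frac43U\circ\varphi$. Taking means gives
$$\phi(\zeta)\le\frac43\Big(u_0(\zeta)+8\int G(0,a)P_a(\zeta)\,d\nu(a)\Big).$$
The right side is harmonic, and its value at $0$ is at most $\frac{32}3U(0)\le32$.

**(b)** Average $s$ over $\mathbb D$, change variables, and use (15):
$$\phi(\zeta)\le\frac1\pi\int_{\mathbb D}|h(a)|^2\frac{1-|\zeta|^2}{|1-\bar a\zeta|^2}\,d^2a\le\frac4\pi\int_{\mathbb D}|h(a)|^2P_a(\zeta)\,d^2a.$$
The right side is harmonic, and its value at $0$ is $4\sum_j|h_j|^2/j\le1$. ∎
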